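# Isolating Equilibria That Survive Exploration in Sponsored Search Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A search engine can swap ads to learn click-through rates without disturbing the bids, provided that every advertiser prefers his own slot by a sufficient margin. We ask how large a margin a typical auction can offer. With $N$ advertisers, $K$ slots, and values drawn from unimodal densities bounded by $\phi$, we show that with probability at least $1-3N(K+1)\phi\rho$ a single set of bids is a symmetric Nash equilibrium for all values within $\rho$ of the true ones. The bound holds for arbitrary non-factorable click-through rates, does not depend on them, and is tight up to a constant factor. It is an isolation lemma for markets in which equilibria need not maximize welfare or have a unique ranking. It yields an inverse polynomial swapping rate, chosen without knowledge of the values, that with high probability maintains some equilibrium exactly, even among advertisers who know their true click-through rates.

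## 1 Introduction

In a generalized second-price auction, ads are ranked by weighted bid and advertisers are charged per click. The search engine learns the *click-through rate* (CTR) of an ad in a slot only by showing it there. It must therefore depart from its ranking now and then, which changes the worth of each rank and may provoke new bids.

Wortman, Vorobeychik, Li, and Langford [14] proposed the `k-swap` algorithm, which occasionally exchanges ads while holding prices fixed. Their model does not require CTRs to factor into advertiser and slot components. They show that a symmetric Nash equilibrium with strict preferences survives a small enough swapping rate. The admissible rate depends on the private values, and they suggest fixing one that suits most auctions. For advertisers who know their true CTRs, they bound the gain from deviating but do not eliminate it.

This raises a question about the auction itself. Does a typical auction have any equilibrium with an appreciable margin? For factorable CTRs this is a matter of the gaps between sorted values. For general CTRs, well separated values may admit no strict equilibrium at all, and a union bound over rankings costs a factor exponential in the number of slots. In this paper we show that, up to a constant factor, no CTRs are worse than factorable ones.

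The closest earlier results concern transferable utility. Following Hsu et al. [8], Paes Leme and Wong [11] and Cohen-Addad et al. [5] showed, for gross substitutes, that market-clearing prices with unique demands exist exactly when the efficient allocation is unique. The isolation lemma of Mulmuley, Vazirani, and Vazirani [10] and its smoothed versions [2] bound the gap between the best and second best solutions. With per-click prices and general CTRs, however, utility is not transferable. For such markets, Demange and Gale [6] and Alaei, Jain, and Malekian [1] describe the lattice of equilibria and its least element, and Caplin and Leahy [4] classify the generic ways in which equilibrium changes with the parameters. We know of no earlier quantitative bound on margins in these markets. Other work on exploration, such as [9, 12], studies the incentives in a modified auction. Our result differs from the existing isolation results in three ways:

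1. It uses no objective function, and allows several rankings to be strict equilibria at once.
2. It needs only one random number per advertiser. The CTRs may be adversarial.
3. It extends, with the same constant, to utilities that are nonlinear in money.

## 2 Notation and Definitions

We follow the model of [14]. There are $K$ slots and $N>K$ advertisers. The $N-K$ losers share a fictitious slot $K+1$. Advertiser $i$ has CTRs $1\ge c_i^1>\dots>c_i^K>c_i^{K+1}=0$, a value per click $v_i\ge0$, and a fixed weight $w_i>0$. We work with the weighted value $x_i=w_iv_i$, and call it simply the *value*.

For $s\le K$, let $p_s$ be the $(s+1)$st highest weighted bid, and let $p_{K+1}=0$. Advertiser $i$ pays $p_s/w_i$ per click in slot $s$. Up to the factor $w_i$, his utility there is $c_i^s(x_i-p_s)$. He *demands* the slots that maximize it.

An *outcome* $(\mu,p)$ consists of prices $p$ and a map $\mu$ that places one advertiser in each of the slots $1,\dots,K$ and the rest in $K+1$. It is a *symmetric Nash equilibrium* (SNE) [7, 13] if every $i$ demands $\mu(i)$. It is *strict* if no advertiser demands a second slot. An SNE always exists [3, 14].

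In an SNE, $p_1\ge\dots\ge p_K\ge0$, since otherwise some advertiser would prefer a higher slot. In a strict SNE these inequalities are strict. The outcome is then realized by letting the holder of slot $s+1$ submit the weighted bid $p_s$. Here one loser bids $p_K$, the other losers bid zero, and the top advertiser bids above $p_1$. As in [14], bids are not required to lie below values.

**Definition 1.** *For $\rho>0$, an SNE $(\mu,p)$ is* $\rho$-robust *if every $i$ would demand $\mu(i)$ with any value in $[x_i-\rho,x_i+\rho]$. Equivalently, for $s=\mu(i)$ and all $t$,*
$$c_i^s(x_i-p_s)-c_i^t(x_i-p_t)\ \ge\ \rho\,|c_i^s-c_i^t|. \tag{1}$$

**Definition 2.** *Random values are* $\phi$-smooth *if each $x_i$, conditioned on the others, has a unimodal density bounded by $\phi$.*

For instance, one may take any fixed values and add independent noise that is uniform on $[0,1/\phi]$.

## 3 Existence of Robust Equilibria

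Two examples show why the familiar arguments do not apply. In the first, there is no optimum to isolate.

*Example 1.* Take two slots and values $1,\,0.5,\,0$. Let $c_1=(1,0.9)$ and $c_2=c_3=(1,0.5)$. The prices $(0.49,0.45)$ support a strict SNE with advertiser 1 on top and welfare $1.25$. The prices $(0.25,0.1)$ support a strict SNE with advertiser 2 on top and welfare $1.4$. Both persist under small changes in the values. □

In the second, gaps between the values do not help.

*Example 2.* Take four slots and advertisers $A,B,C,D,E$ with values $12,9,11,1,0$. Advertiser $C$ has CTRs $(0.8,0.3,0.2,0.1)$, and the others have $(0.8,0.4,0.2,0.1)$. We claim that no SNE is strict.

In any SNE, $E$ loses and the price of $D$'s slot is at most 1. That slot must be the fourth, or else the holder of the fourth would envy it. Also $A$ is above $B$, since they share their CTRs. Three orders remain.

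For $ABC$, strictness requires $2p_1-p_2<12$, $2p_2-p_3<9$, and $4p_1-p_3>33$, which are inconsistent. For $CAB$ all three inequalities are reversed, and are again inconsistent. For $ACB$ we need $3p_2-2p_3<11$ and $2p_2-p_3>9$. These give $p_3>5$, so $B$ prefers slot 4. □

Our main result says that auctions with little margin are rare.

**Theorem 1.** *For any CTRs, any $\phi$-smooth values, and any $\rho>0$,*
$$\Pr[\text{there is no }\rho\text{-robust SNE}]\ \le\ 3N(K+1)\phi\rho .$$

The proof is in Appendix A. We split the advertisers, one at a time, into three fractional copies with values $x_i-\rho$, $x_i$, and $x_i+\rho$. The outer copies of successive advertisers have geometrically decreasing masses, so that each split can only shrink the set of equilibria. At the lowest equilibrium prices, the copies of an advertiser stay together unless they meet a cycle of indifferences. We count only the clusters of cycles that lie downstream of no other cluster, and show that a split raises their expected number by at most $3(K+1)\phi\rho$.

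The dependence on all four parameters is the right one.

**Theorem 2.** *Suppose that all advertisers have the same CTRs, that the values are independent and uniform on $[0,1/\phi]$, and that $2K\phi\rho\le1$. Then there is no $\rho$-robust SNE with probability at least $1-(1-2K\phi\rho)^N\ge1-e^{-2NK\phi\rho}$.*

*Proof.* Fix the prices. All advertisers share a threshold value above which they prefer slot $s$ to slot $s+1$. Robustness places the holder of $s$ at least $\rho$ above this threshold, and every holder of $s+1$ at least $\rho$ below it. So the top $K$ gaps between sorted values are all at least $2\rho$. The $N+1$ spacings of the sample are uniform on a simplex, so this has probability $(1-2K\phi\rho)^N$. □

## 4 Maintaining Equilibrium Among "Omniscient" Advertisers

On each impression, `k-swap` draws a distance $k\le K$. For each $s\le K-k+1$ it exchanges the ads in slots $s$ and $s+k$ with a given probability, and it never moves an ad twice. We set all of these probabilities to $r$, and choose any promoted loser uniformly. As in the analysis of [14], each rank keeps its price and losers pay nothing. The *effective* CTR of a rank is its CTR averaged over the swaps. An SNE *survives* if it is also an SNE for the effective CTRs.

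The CTRs here are the true ones, so the advertisers are omniscient in the sense of [14]. In this section and the next we assume that values lie in $[0,1]$. Let
$$\gamma=\min_{i,\ s\le K}\ (c_i^s-c_i^{s+1})/c_i^1 .$$

**Theorem 3.** *Every $\rho$-robust SNE survives `k-swap` with $r\le\rho\gamma/4$. Hence, for $\phi$-smooth values and $\delta\in(0,1)$, with probability at least $1-\delta$ there is an SNE that survives every rate*
$$r\ \le\ r^*:=\frac{\delta\gamma}{12N(K+1)\phi}.$$

*Proof.* An ad moves with probability at most $2r$, so each effective CTR of advertiser $i$ is within $2rc_i^1$ of the original. Values and prices lie in $[0,1]$, so each of his utilities changes by at most $2rc_i^1$. By (1), his margin is at least $\rho\gamma c_i^1\ge4rc_i^1$. The losing ranks remain interchangeable. For the second claim, apply Theorem 1 with $\rho=\delta/(3N(K+1)\phi)$. □

To set this rate, the search engine needs only bounds on $\phi$ and $\gamma$. Although Theorem 1 is free of the CTRs, some dependence on $\gamma$ is unavoidable here.

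*Example 3.* Take three advertisers with values in $[1/2,1]$ and common CTRs $(1,1-\gamma)$, where $\gamma\le1/2$. Swap adjacent ads at rate $r\le1/2$. The effective CTRs of the three ranks are $1-r\gamma$, at most $1-r$, and $r(1-\gamma)$.

Consider an SNE that survives, and let $a\ge0$ be the second advertiser's surplus per click. The top advertiser's original constraint gives $p_1-p_2\le\gamma$. The second advertiser does not wish to drop out, so $a\ge r(1-\gamma)/2$. He does not wish to move up, so $(1-r)a\ge(1-r\gamma)a-\gamma$. Together these force $r\le\sqrt{8\gamma}$. □

## 5 Learning Bounds

Approximate CTRs ordinarily certify only an approximate equilibrium. Theorem 1 shows that polynomially many impressions suffice to certify an exact one. Let $\Delta=\min_{i,s\le K}(c_i^s-c_i^{s+1})$, $\rho=\delta/(3N(K+1)\phi)$, and $\epsilon=\rho\Delta/4$. Call an outcome with prices in $[0,1]$ *certified* if, under the estimated CTRs, each advertiser prefers his slot to every other by at least $2\epsilon$.

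**Theorem 4.** *Let the values be $\phi$-smooth. Run `k-swap` on a fixed ranking, with rate $r^*$ and uniform $k$. There is a number of impressions*
$$Q=O\!\left(\frac{N^4K^4\phi^3}{\delta^3\gamma\Delta^2}\log\frac{NK}{\delta}\right)$$
*after which, with probability at least $1-2\delta$, a certified outcome exists and every certified outcome is an exact SNE for the true CTRs.*

*Proof.* Let $n=\lceil\ln(4NK/\delta)/(2\epsilon^2)\rceil$ and $Q=\lceil 2nNK/r^*\rceil$. An impression shows a given ad in a given slot with probability at least $r^*/(NK)$. By a Chernoff bound, this pair is seen fewer than $n$ times with probability at most $e^{-n/4}\le\delta/(2NK)$. By Hoeffding's inequality, the mean of its first $n$ observations errs by more than $\epsilon$ with probability at most $\delta/(2NK)$.

So with probability at least $1-\delta$, all estimated margins are within $2\epsilon$ of the true ones. Every certified outcome is then an SNE. Any $\rho$-robust SNE has true margins of at least $4\epsilon$, so it is certified. Theorem 1 provides one with probability at least $1-\delta$. □

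## 6 Dealing with General Utilities

The proof of Theorem 1 uses little about the form of the utilities. Suppose that slots $1,\dots,K$ have positive integer capacities summing to less than $N$, and that outcomes must fill them. Let advertiser $i$ have utility $U_i^s(x_i,p_s)$ for $s\le K$, defined for real values and prices, and utility zero for $K+1$. Assume the following.

1. Each $U_i^s$ is continuous, and strictly decreasing in the price. For each value it is positive at low prices and negative at high prices.
2. If $s<t$ and some value weakly prefers $s$ to $t$, then every larger value strictly prefers $s$ to $t$ at the same prices.

These conditions hold, for example, when $U_i^s=c_i^sx_i-g_i^s(p_s)$ for arbitrary increasing bijections $g_i^s$ of $\mathbb R$.

**Theorem 5.** *Under these conditions, for $\phi$-smooth values, with probability at least $1-3N(K+1)\phi\rho$ there is an outcome in which every $i$ demands $\mu(i)$ at all values in $[x_i-\rho,x_i+\rho]$.*

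*Proof.* Appendix A uses the utilities only through conditions 1 and 2. Of the capacities it needs only that they are positive integers, including that of slot $K+1$. □

## 7 Conclusion

Whatever the CTRs, a smoothed auction is likely to have an equilibrium that tolerates changes in value of order $1/(NK\phi)$, and this order cannot be improved. Such an equilibrium survives exploration at a rate that is fixed in advance.

These are existence results. They do not say that advertisers will choose a robust equilibrium, and the SNE with the lowest prices always contains an indifference (Lemma 2). It would be useful to know which bidding dynamics reach robust equilibria. We also leave open the best swapping rate in Theorem 3, and whether unimodality can be dropped from Theorem 1.

# Appendix

## A Proof of Theorem 1

Lemmas 1 and 2 are fractional forms of known facts: the decomposition and lattice theorems of [6], and the description of the least equilibrium in [1, Theorem 4]. We prove them for completeness. Lemma 3 sets up the splitting, in the spirit of lexicographic perturbation in linear programming. Lemmas 4–7 analyze one split. As in [10], they fix all values but one.

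### Fractional Markets

A *market* is a finite set of agents with positive masses summing to $N$. An *ordinary* agent has a CTR vector and a real value. An agent *pinned* to $s$ has utility $-p_s$ for $s$ and $-\infty$ for all other slots. Prices may be any real numbers, with $p_{K+1}=0$. Let $\kappa(S)$ be the capacity of a set $S$ of slots, where slot $K+1$ has room for exactly the losers.

An *assignment at $p$* divides each agent's mass among the slots it demands, and fills every slot exactly. If one exists, $p$ is an *equilibrium*. Let $h(S)$ be the mass of the agents whose demand sets are contained in $S$. By Hall's theorem, $p$ is an equilibrium if and only if $h(S)\le\kappa(S)$ for all $S$.

The *graph* of an assignment has an edge $s\to t$, with $s\neq t$, for each agent that has mass in $s$ and demands $t$. A set of slots is *closed* if no edge leaves it. The agents counted by $h(S)$ lie wholly in $S$, which gives the following.

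> (∗) A set $S$ is closed if and only if $h(S)=\kappa(S)$. In that case an agent lies wholly in $S$ if its demand set is contained in $S$, and wholly outside $S$ otherwise.

Slot $s$ *reaches* $t$ if there is a path from $s$ to $t$, possibly empty. This happens exactly when every closed set containing $s$ contains $t$. So reachability does not depend on the assignment.

A *component* is a strongly connected component, and a *knot* is a component with at least two slots. A knot is *leading* if no other knot reaches it. Every knot is reached by a leading knot. A slot is *grounded* if $K+1$ reaches it.

**Lemma 1.** *Let $p$ and $q$ be equilibria of one market, and let $S=\{s:p_s<q_s\}$.*

*(a) No edge leaves $S$ at $p$, and no edge enters $S$ at $q$. In particular, $q_s\le p_s$ whenever $s$ is grounded at $q$.*

*(b) The coordinatewise maximum $p\vee q$ is an equilibrium.*

*(c) Suppose $p\le q$, and let $E=\{s:p_s=q_s\}$. The same agents lie wholly in $E$ at $p$ and at $q$, and they fill it. Any assignment at either price vector agrees on $E$ with some assignment at the other, and the two graphs then have the same edges inside $E$.*

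*(d) In the setting of (c), the components meeting $E$ lie in $E$ and are the same at $p$ and $q$. If $s$ reaches $t\in E$ at $p$, then $s\in E$ and $s$ reaches $t$ at $q$.*

*Proof.* Let $A$ be the set of agents who are strictly better off at $p$ than at $q$. An agent that demands a slot of $S$ at $q$ belongs to $A$, so $A$ has mass at least $\kappa(S)$. An agent of $A$ demands only slots of $S$ at $p$, so $A$ has mass at most $\kappa(S)$. Hence $A$ fills exactly $S$ in every assignment at $p$ or $q$. The same two observations now give (a), since $K+1\notin S$.

For (b), combine an assignment at $q$ on $S$ with an assignment at $p$ off $S$. At $p\vee q$, the slots an agent occupies keep their prices and no other slot is cheaper.

For (c), agents outside $A$ have equal utility at $p$ and $q$, so they demand the same slots of $E$. Part (d) follows from (a) and (c). □

**Lemma 2.** *A market of ordinary agents has a least equilibrium. It is the unique equilibrium at which every slot is grounded.*

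*Proof.* Take $0<\eta<1/K$ and enlarge the capacity of each slot $s\le K$ by $\eta$. Choose $a<b$ so that every agent has positive utility for each such slot at price $a$, and negative utility at price $b$. Consider a game in which each agent spreads its mass over demanded slots, while an auctioneer chooses $p\in[a,b]^K$ to maximize the sum over slots of price times excess load. Kakutani's theorem gives a fixed point.

An overloaded slot would have price $b$ and no demand, so there is none. An underloaded slot would have price $a$. Then nobody would demand $K+1$, and some slot would be overloaded. So every slot $s\le K$ carries exactly its enlarged capacity.

Let $\eta\to0$ along a sequence on which the fixed points converge. The limit is an equilibrium, and its demand sets contain those at nearby prices. Thus every nonempty $T\subseteq\{1,\dots,K\}$ meets the demand sets of agents of total mass greater than $\kappa(T)$. By (∗), the complement of $T$ is not closed. The grounded slots form a closed set containing $K+1$, so all slots are grounded. By Lemma 1(a), any equilibrium with this property is least. □

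Unless prices are specified, the components and knots of such a market are those at its least equilibrium.

### Splitting the Advertisers

For $0\le j\le N$, define a market $M_j$ as follows. An advertiser $i>j$ is one agent with value $x_i$ and mass 1. An advertiser $i\le j$ consists of three agents with CTRs $c_i$. The two *outer* agents have values $x_i\pm\rho$ and mass $3^{-i}$ each. The *middle* agent has value $x_i$ and mass $1-2\cdot3^{-i}$.

**Lemma 3.** *(a) In any assignment of $M_j$, all the agents of an advertiser lie in one component.*

*(b) For $j\ge1$, every equilibrium of $M_j$ is an equilibrium of $M_{j-1}$. At these prices, sets closed in $M_j$ are closed in $M_{j-1}$, and reachability in $M_{j-1}$ implies reachability in $M_j$. The component of advertiser $j$ in $M_{j-1}$ is contained in his component in $M_j$.*

*Proof.* (a) An agent with mass in two slots creates edges in both directions, so each agent lies in one component. Fix a component $C$. For $i\le j$, let $d_i$ be the number of outer agents of $i$ in $C$, minus 2 if his middle agent is in $C$. Since $\kappa(C)$ is an integer, so is $\sum_{i\le j}3^{-i}d_i$. If $i$ were the largest index with $d_i\ne0$, then 3 would divide $d_i$. But $|d_i|\le2$. So every $d_i$ is zero, and $C$ contains all of an advertiser's agents or none.

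(b) Write $h_j$ for $h$ in $M_j$. At any prices, $|h_j(S)-h_{j-1}(S)|\le2\cdot3^{-j}$, while $h_{j-1}(S)-\kappa(S)$ is a multiple of $3\cdot3^{-j}$. So $h_j(S)\le\kappa(S)$ implies $h_{j-1}(S)\le\kappa(S)$, and equality implies equality. This proves the claims about equilibria, closed sets, and reachability.

Finally, the agent of $j$ in $M_{j-1}$ has the same demand set as his middle agent in $M_j$. By (∗), the slots these two agents occupy belong to the same closed sets of $M_j$, and hence to the same component of $M_j$. □

Let $\Phi_j$ be the number of leading knots of $M_j$. Knots are disjoint, so $\Phi_j\le(K+1)/2$. The pairs of values and least equilibria form a Borel set by Lemma 2, so the least equilibrium is a Borel function of the values. All the sets and functions used below are therefore measurable.

If $\Phi_N=0$, then $M_N$ has no knots. By Lemma 3(a), the three agents of each advertiser then share a single slot. The values that demand a given slot at given prices form an interval, so we have a $\rho$-robust SNE. Consequently,
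$$\Pr[\text{there is no }\rho\text{-robust SNE}]\ \le\ \mathbb E[\Phi_N]. \tag{2}$$

### Varying One Value

Fix an advertiser $i$ and any collection of other ordinary agents of total mass $N-1$. From now on, $u$ and $v$ denote possible values of $x_i$. We consider three markets:

- In $M(u)$, advertiser $i$ is a single agent of value $u$. The least equilibrium is $p(u)$.
- In $M^+(v)$, he is split into three agents around $v$. The least equilibrium is $q(v)$.
- In $P_s$, he is a single agent pinned to $s$.

An assignment *seats $i$ in $s$* if it puts all his mass there. Such assignments are exactly the assignments of $P_s$ at prices where all of $i$'s agents demand $s$. The graph in $P_s$ is obtained by deleting the *own edges*, meaning those created by $i$'s agents. Own edges all leave $s$, so a simple path ending at $s$ uses none.

An *$s$-equilibrium* is an equilibrium of $P_s$ at which $s$ is grounded. By Lemma 1(a), all $s$-equilibria give slot $s$ the same price. This is a form of the strategyproofness of least prices [6]. By Lemma 1(b,d), the maximum of two $s$-equilibria is an $s$-equilibrium.

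Let $J_s$ be the set of $u$ for which some assignment of $M(u)$ at $p(u)$ seats $i$ in $s$. For such $u$, the vector $p(u)$ is an $s$-equilibrium.

**Lemma 4.** *Let $y$ be an $s$-equilibrium.*

*(a) If value $u$ demands $s$ at $y$, then $p(u)\le y$ and $u\in J_s$. If both values $v\pm\rho$ demand $s$ at $y$, then $q(v)\le y$ and some assignment of $M^+(v)$ at $q(v)$ seats $i$ in $s$.*

*(b) $J_s$ is an interval.*

*(c) Suppose that $u\in\operatorname{int}J_s$ demands both $s$ and $t\neq s$ at $y$, and that $t$ reaches $t'$ in $P_s$ at $y$. Then $p_{t'}(u')>y_{t'}$ for all $u'\in J_s$ on one side of $u$. In particular $t'\ne s$, so the own edge $s\to t$ lies on no cycle.*

*(d) A point of $\operatorname{int}J_s$ lies in no other $J_{s'}$.*

*Proof.* (a) The vector $y$ is an equilibrium of $M(u)$, with $i$ seated in the grounded slot $s$. So $p(u)\le y$, with equality at $s$ by Lemma 1(a). Lemma 1(c) transfers the seating to $p(u)$. The argument for $M^+(v)$ is the same.

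(b) If $u,u'\in J_s$, then both demand $s$ at the $s$-equilibrium $p(u)\vee p(u')$. So does every value between them, and (a) applies.

(c) At $y$, all values $u'$ on one side of $u$ strictly prefer $t$ to $s$. If such a $u'$ lies in $J_s$, it demands $s$ at $p(u')$, where the price of $s$ is unchanged. Hence $p_t(u')>y_t$. Lemma 1(a), applied in $P_s$, carries this strict inequality along the path to $t'$.

(d) If $u$ also lay in $J_{s'}$, it would demand both slots at $p(u)$. The assignment seating $i$ in $s'$ shows that $s'$ reaches $s$. With $i$ seated in $s$, the own edge $s\to s'$ would then lie on a cycle, contrary to (c). □

### The Effect of One Split

Now take the other agents to be those of $M_{i-1}$. Thus $M(x_i)=M_{i-1}$ and $M^+(x_i)=M_i$. There are two cases, according to whether the three values of $i$ fit in one interval $J_s$.

**Lemma 5.** *Suppose $[v-\rho,v+\rho]\subseteq\operatorname{int}J_s$. Then*
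$$p(v)\ \le\ q(v)=p(v-\rho)\vee p(v+\rho).$$
*Moreover, let $C$ be a leading knot of $M^+(v)$ and let $t\in C$. If $u\in\{v-\rho,v,v+\rho\}$ satisfies $p_t(u)=q_t(v)$, then $C$ is a leading knot of $M(u)$.*

*Proof.* Both values $v\pm\rho$ demand $s$ at the $s$-equilibrium $y=p(v-\rho)\vee p(v+\rho)$. By Lemma 4(a), $q(v)\le y$ and $i$ can be seated in $s$ at $q(v)$. So $q(v)$ is an $s$-equilibrium at which all three values demand $s$. By Lemma 4(a) again, $p(u)\le q(v)$ for each of the three values $u$. This proves the display.

Apply Lemma 1 in $P_s$ to $p(u)\le q(v)$, with assignments that agree on $E$. The set $E$ contains $s$ and $t$. By Lemma 4(c), adding own edges changes no component at either price vector. So $M(u)$ and $M^+(v)$ have the same knots in $E$, and $C$ is one of them.

In $M(u)$ no edge enters $E$, because none does in $P_s$ and own edges start in $E$. Every edge of $M(u)$ inside $E$ is also an edge of $M^+(v)$. For own edges, this holds because $M^+(v)$ has an agent of value $u$ in $s$ and the prices agree on $E$. Therefore any other knot reaching $C$ in $M(u)$ would also be a knot reaching $C$ in $M^+(v)$. There is no such knot. □

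**Lemma 6.** *Suppose that no $J_s$ contains $[v-\rho,v+\rho]$. Then the component $C_0$ of $i$ in $M^+(v)$ is a knot, and the following hold.*

*(a) Every leading knot $C\neq C_0$ of $M^+(v)$ is a leading knot of $M(v)$. If $v\in J_s$, the slots of $C$ are grounded in $P_s$ at $p(v)$.*

*(b) If $C_0$ is leading and $v$ lies in no $J_s$, then $C_0$ contains a leading knot of $M(v)$.*

*Proof.* If $C_0$ were a single slot $s$, then $q(v)$ would be an $s$-equilibrium at which $v\pm\rho$ demand $s$. Lemma 4(a,b) would put $[v-\rho,v+\rho]$ inside $J_s$. So $C_0$ is a knot.

By Lemma 3(b), $q(v)$ is an equilibrium of $M(v)$, so $p(v)\le q(v)$. Let $E$ be the set of slots on which these agree. We compare three graphs:
$$G:\ M(v)\text{ at }p(v),\qquad G':\ M(v)\text{ at }q(v),\qquad G^+:\ M^+(v)\text{ at }q(v).$$

(a) Let $A$ be the set of slots that reach $C$ in $G^+$. It contains $K+1$, and it misses $C_0$ because $C$ is leading. Its complement is closed in $G^+$, and hence in $G'$. By (∗), the demand sets of $i$'s agents at $q(v)$ avoid $A$, and the same other agents fill $A$ in both markets. We may therefore choose the assignment for $G'$ to agree on $A$ with that for $G^+$.

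Every slot of $A$ is then grounded in $G'$, so $A\subseteq E$ by Lemma 1(a). Choose the assignment for $G$ to agree on $E$ with that for $G'$. By Lemma 1(a,c), no edge of $G$ enters $A$, and the edges inside $A$ are those of $G^+$. So $C$ is a leading knot of $G$.

Advertiser $i$ lies outside $A$ in this assignment. By (∗), he does so in every assignment at $p(v)$. Paths from $K+1$ to $C$ stay in $A$, so they use no own edge. This proves the second claim.

(b) We first show that $i$ lies in $E$ in both $G$ and $G'$. If not, then by Lemma 1(a,c), $E$ is a proper subset of the slots, filled by other agents whose demand sets at $q(v)$ are contained in $E$. So $E$ is closed in $G^+$. This is impossible, since $K+1\in E$ and every slot is grounded in $G^+$.

Since $v$ lies in no $J_s$, advertiser $i$ has mass in two slots in $G$. His component $B$ there is thus a knot. By Lemma 1(c,d), $B$ lies in $E$ and is also his component in $G'$. By Lemma 3(b), $B\subseteq C_0$.

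Let $B'$ be a leading knot of $G$ that reaches $B$. By Lemma 1(d), it is also a knot that reaches $B$ in $G'$. By Lemma 3(b), it lies in a knot of $G^+$ that reaches $C_0$. Since $C_0$ is leading, that knot is $C_0$. □

**Lemma 7.** $\ \mathbb E[\Phi_i]\le\mathbb E[\Phi_{i-1}]+3(K+1)\phi\rho$.

*Proof.* Condition on the other values, and let $f$ be the density of $x_i$. Write $\Phi(v)$ and $\Phi^+(v)$ for the numbers of leading knots of $M(v)$ and $M^+(v)$. Let $I=\bigcup_s\operatorname{int}J_s$, which is a disjoint union by Lemma 4(d). Discard the finitely many $v$ for which $v$ or $v\pm\rho$ is an endpoint of some $J_s$. Divide the remaining $v$ into three sets:

- $R_1$, where $[v-\rho,v+\rho]\subseteq\operatorname{int}J_s$ for some $s$;
- $R_2$, the other points of $I$, which have total length at most $2(K+1)\rho$;
- $R_3$, the points in no $J_s$.

Lemma 5 applies on $R_1$, and Lemma 6 applies on $R_2\cup R_3$. In particular,
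$$\Phi^+(v)\le\Phi(v)\qquad\text{for }v\in R_3. \tag{3}$$

On $I$ we compare knots at different values. Label each knot by its smallest slot, and fix a label $t$. Let $Y_t$ be the set of $u\in I$ for which $M(u)$ has a leading knot labeled $t$. Let $X_t$ be the set of $v\in R_1\cup R_2$ for which $M^+(v)$ has one, not counting $C_0$ when $v\in R_2$. We construct an injection $T:X_t\to Y_t$ that moves each point by $0$ or $\pm\rho$.

Call $u\in\operatorname{int}J_s$ *low* if it minimizes $p_t(\cdot)$ over $J_s$. If $t$ is grounded in $P_s$ at $p(u)$, then $u$ is low by Lemma 1(a). So if $u$ is not low, a simple path from $K+1$ to $t$ in $M(u)$, with $i$ seated in $s$, uses exactly one own edge. Lemma 4(c) then gives
$$p_t(u')>p_t(u)\quad\text{for all }u'\in J_s\text{ on one side of }u. \tag{4}$$

For $v\in X_t\cap R_2$, put $T(v)=v$. By Lemma 6(a), this is a low point of $Y_t$.

For $v\in X_t\cap R_1$, Lemma 5 provides $u\in\{v-\rho,v+\rho\}$ with $p_t(u)=q_t(v)$. Take the larger one if both qualify. If $u$ is not low, put $T(v)=u$. If $u$ is low, put $T(v)=v$. In this case $p_t(u)\le p_t(v)\le q_t(v)=p_t(u)$, so $v$ is low and $p_t(v)=q_t(v)$. In both cases $T(v)\in Y_t$ by Lemma 5.

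Fixed points of $T$ are low, while the images of moved points are not. So the only possible collision is $T(u-\rho)=T(u+\rho)=u$, with $u$ not low. Then $u\pm2\rho$ lie in the same $J_s$ as $u$, and by the choice of $u$ we have $p_t(u)\ge p_t(u\pm2\rho)$. This contradicts (4). Hence $T$ is injective.

Let $f^+(u)=\max\{f(u-\rho),f(u),f(u+\rho)\}$. Since $T$ is an injective piecewise translation, $\int_{X_t}f\le\int_{Y_t}f^+$. Summing over $t$, and restoring $C_0$ on $R_2$, we get
$$\int_I\Phi^+f\ \le\ 2(K+1)\rho\phi+\int_I\Phi f^+. \tag{5}$$

For $0<\lambda<\phi$, the set $\{f>\lambda\}$ is an interval, and $\{f^+>\lambda\}$ lies within distance $\rho$ of it. Integrating over $\lambda$ gives $\int(f^+-f)\le2\rho\phi$. Since $\Phi\le(K+1)/2$, inequalities (3) and (5) yield
$$\int\Phi^+f\ \le\ \int\Phi f+2(K+1)\rho\phi+(K+1)\rho\phi .$$
Averaging over the other values proves the lemma. □

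### Completing the Proof

It remains to show that $\Phi_0=0$ almost surely. For each $i$, apply Lemma 4 with the other agents taken from $M_0$. The intervals $J_s$ depend only on the other values, so almost surely no $x_i$ is an endpoint of one of its intervals.

All masses and capacities in $M_0$ are integers, so some assignment at the least equilibrium seats every advertiser $i$ in a single slot $\mu(i)$. Then $x_i\in\operatorname{int}J_{\mu(i)}$. By Lemma 4(c), no edge created by $i$ lies on a cycle. This holds for every $i$, so $M_0$ has no knots.

Applying Lemma 7 for $i=1,\dots,N$ gives $\mathbb E[\Phi_N]\le3N(K+1)\phi\rho$. Theorem 1 follows from (2). □
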